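# Sufficient variable screening with irrelevant controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** A control variable is irrelevant if the response is independent of it given the other variables. Simulations have suggested that such controls can nevertheless help a screening procedure find hidden predictors. We determine how much they help when the design is Gaussian with unknown covariance and the response depends on $s$ of $p$ predictors in an unrestricted way. Let $r$ be the rank of the partial covariance between the important predictors and the irrelevant controls. Examining $\max(1,s-r)$ predictors at a time always makes progress, and no smaller number does so for every response. With a bounded number of controls, a kernel procedure attains sure screening and rank consistency from $n=O(\log p)$ observations in $O(np^{\max(1,s-r)})$ operations, with no heredity or marginal signal condition. Thus $s-1$ irrelevant controls in general position make model-free sufficient screening as fast, in order, as marginal screening. We also prove a statistical query lower bound in terms of the spectrum of the design. For approximate factor models with $r<s$ factors, the two bounds match at $p^{s-r}$.

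**MSC2020 subject classifications:** Primary 62G08; secondary 62H20, 62H25, 68Q17.

**Keywords and phrases:** Canonical correlation, conditional independence, reproducing kernel Hilbert space, statistical query, sure screening.

## 1. Introduction

Variable screening shortens a very long list of predictors at a cost comparable to that of reading the data. The procedure of Fan and Lv (2008) ranks predictors by correlation with the response, and Li, Zhong and Zhu (2012) removed its reliance on a linear model. A marginal ranking cannot be relied on to find a predictor that matters only in combination with others. Inspecting all subsets of size $s$ avoids this problem, but there are of order $p^s$ such subsets. For independent predictors, this cost is unavoidable in the statistical query model (Blum et al., 1994; Joshi, Misiakiewicz and Srebro, 2024).

Guarantees for faster model-free methods therefore restrict the response. A common assumption is that every insufficient set can be improved by adding one predictor. Versions of it appear in Jiang and Liu (2014), Azadkia and Chatterjee (2021), Huang, Deb and Sen (2022), and Chatterjee, Niu and Bhattacharya (2026). Ke (2023) developed sufficient screening in the presence of control variables, using kernel $R^2$ and partial $R^2$ statistics. That theory assumes that one of two utilities is large for each important predictor.

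An experiment in Ke (2023, Table 5) points to another source of help. In Model 1, a hidden predictor is selected in 1% of the replicates when the only control is a known important variable. It is selected in all replicates after 1,999 controls that do not enter the regression are added. Barut, Fan and Verhasselt (2016) also experimented with conditioning on inactive variables in parametric models. Can irrelevant controls expose every hidden predictor, whatever the form of the regression, and how many are needed?

The closest results known to us come from learning theory. Arpe and Mossel (2008) showed that samples from several biased product distributions speed up the learning of deterministic Boolean functions. A random perturbation of the design makes a fixed target easy to learn with high probability, for Boolean inputs (Kalai, Samorodnitsky and Teng, 2009; Chandrasekaran and Klivans, 2025) and for Gaussian single-index models (Cornacchia, Mikulincer and Mossel, 2025). These results restrict the response or fix it before the design is drawn. The exact exponents of Joshi, Misiakiewicz and Srebro (2024) allow general responses but require independent predictors. In statistics, factor-adjusted screening (Wang, 2012; Fan, Wang and Zhao, 2024) targets predictors that are individually associated with the response given the factors.

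This paper answers the question for Gaussian designs, allowing the response to be chosen after the design. Firstly, each unit of rank supplied by irrelevant controls removes exactly one order of interaction from the search. In this respect an irrelevant control is worth as much as knowing one of the important predictors. Secondly, the saving is realized by a procedure that does not know the covariance matrix and assumes no factor structure. Thirdly, high-dimensional controls can be replaced by a few random ones, and random predictors can serve when there are no controls. Lastly, we give lower bounds for every Gaussian design with eigenvalues bounded away from zero. They show that the exponent is exact for approximate factor models, and that the exponential dependence of our guarantee on the roughness of the regression is necessary for query procedures.

Section 2 contains the results, Section 3 works through three designs, and Section 4 discusses limitations. The proofs are in the appendices.

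## 2. Screening with irrelevant controls

### 2.1. Methodology

Let $Y\in\mathbb R$ be a continuous or categorical response, $\mathbf X\in\mathbb R^p$ the predictors and $\mathbf W\in\mathbb R^{p_0}$ the controls. Put $\mathbf Z=(\mathbf X,\mathbf W)$, $q=p+p_0$, $[q]=\{1,\dots,q\}$ and $\mathcal W=[q]\setminus[p]$. We write $\Sigma_T$ for a principal submatrix, $\lambda_i(\cdot)$ for the $i$th largest eigenvalue and $\preceq$ for the positive semidefinite order. The following condition holds throughout.

(C1) $\mathbf Z\sim N_q(\mathbf 0,\Sigma)$, where $\Sigma$ has unit diagonal and $\Sigma\succeq\lambda I$ for a known constant $\lambda\in(0,1]$.

Because $\mathbf Z$ has a positive density, there is a smallest set $\mathcal B\subseteq[q]$ such that $Y\perp\!\!\!\perp\mathbf Z\mid\mathbf Z_{\mathcal B}$. The active set is $\mathcal A=\mathcal B\cap[p]$. Let $s=|\mathcal A|\ge1$ and $b=|\mathcal B|$. The controls indexed by $\mathcal B$ are *relevant* and the others are *irrelevant*. Define

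$$r=\operatorname{rank}\operatorname{Cov}(\mathbf X_{\mathcal A},\mathbf W_{\rm irr}\mid\mathbf W_{\rm rel}).$$

**Theorem 1.** *Under condition (C1), the following statements hold.*

1. *For every $T\subseteq[p]$ that does not contain $\mathcal A$, there is $S\subseteq\mathcal A\setminus T$ such that*
$$|S|\le\max(1,s-r)\quad\text{and}\quad\mathbf X_S\not\perp\!\!\!\perp Y\mid(\mathbf X_T,\mathbf W).$$
2. *If $r<s$, there is a binary response $Y^*$ with the same set $\mathcal B$ such that $Y^*\perp\!\!\!\perp(\mathbf X_S,\mathbf W)$ for every $S\subseteq[p]$ with $|S|<s-r$.*

Most conditional screening methods target the set $\mathcal A_1=\{j\in\mathcal A:X_j\not\perp\!\!\!\perp Y\mid\mathbf W\}$, in the notation of Ke (2023). By Theorem 1, $\mathcal A_1$ is nonempty for every response with a given $\mathcal B$ if and only if $r\ge s-1$. In that case a search that adds one predictor at a time cannot stall before it covers $\mathcal A$.

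### 2.2. Kernel-based ANOVA by degree

Two further conditions are used to make Theorem 1 quantitative.

(C2) $K$ is a measurable characteristic kernel on the range of $Y$, with $K(y,y)\le1$, feature map $\phi$ and separable reproducing kernel Hilbert space $\mathbb H$.

(C3) $b\le b_0$ for a known constant $b_0$.

Set $\alpha=(\lambda/b_0)^2$. As in Ke (2023), the regression and extra sums of squares are

$$SSR_K(Y|\mathbf Z_T)=E\big\|E[\phi(Y)\mid\mathbf Z_T]-E\phi(Y)\big\|^2,$$
$$SSR_K(Y|\mathbf Z_S;\mathbf Z_T)=SSR_K(Y|\mathbf Z_{S\cup T})-SSR_K(Y|\mathbf Z_T).$$

The latter vanishes exactly when $Y\perp\!\!\!\perp\mathbf Z_S\mid\mathbf Z_T$. Let $\xi=\Sigma_{\mathcal B}^{-1/2}\mathbf Z_{\mathcal B}$, and define

$$C_T=\operatorname{Cov}\{E(\xi\mid\mathbf Z_T)\}.$$

The eigenvalues of $C_T$ are the squared canonical correlations between $\mathbf Z_{\mathcal B}$ and $\mathbf Z_T$. We have $0\preceq C_T\preceq C_{T'}\preceq I$ for $T\subseteq T'$, and $C_T$ is an orthogonal projection when $T\subseteq\mathcal B$. Taking a Schur complement in $\operatorname{Cov}(\mathbf Z_{\mathcal B},\mathbf W)$ shows that $C_{\mathcal W}$ has rank $b-(s-r)$.

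Define the symmetric Hermite tensors $H_d$ by

$$e^{u^\top x-|u|^2/2}=\sum_{d\ge0}\langle u^{\otimes d},H_d(x)\rangle/\sqrt{d!}.\tag{1}$$

The function $f(\xi)=E[\phi(Y)\mid\mathbf Z]$ has coefficients $f_d=E[f(\xi)\otimes H_d(\xi)]$, with $\sum_d\|f_d\|^2\le1$. For an operator $R$ on $(\mathbb R^b)^{\otimes d}$, write $[R]_d=\langle f_d,Rf_d\rangle$. Appendix A.1 shows that

$$SSR_K(Y|\mathbf Z_T)=\sum_{d\ge1}[C_T^{\otimes d}]_d.\tag{2}$$

For $j\in\mathcal B$, put $\Pi_j=C_{\mathcal B\setminus\{j\}}$ and $\delta_{j,d}=[I-\Pi_j^{\otimes d}]_d$. Then

$$\delta_j:=\sum_{d\ge1}\delta_{j,d}=SSR_K(Y|Z_j;\mathbf Z_{\mathcal B\setminus\{j\}})>0$$

is the effect of $Z_j$ in the true model. Its mean degree is $D_j=\sum_d d\,\delta_{j,d}/\delta_j$. For $\eta\in(0,1]$, we measure the signal by

$$\gamma_\eta=\min_{j\in\mathcal B}\sum_{d\ge1}(\eta/4)^d\delta_{j,d}\ \ge\ \min_{j\in\mathcal B}\delta_j(\eta/4)^{D_j},\tag{3}$$

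where the inequality is Jensen's. The quantity $\gamma_\eta$ depends only on the law of $(Y,\mathbf Z_{\mathcal B})$, and it is positive for every response, including discontinuous ones and pure interactions. If $E[\phi(Y)\mid\mathbf Z_{\mathcal B}=z]$ is $L$-Lipschitz in $z$, then $\sum_d d\|f_d\|^2=E\|\nabla f(\xi)\|^2\le bL^2$, so that $D_j\le bL^2/\delta_j$.

We work with the following damped version of (2):

$$w(T)=\sum_{d\ge0}2^{-d}[C_T^{\otimes d}]_d.$$

Call $T$ *$\eta$-complete* if $C_T\succeq\eta I$. This is a quantitative Gaussian form of the completeness condition used for instrumental variables (Newey and Powell, 2003). The next inequality is the basis of our positive results.

**Proposition 1.** *Assume (C1)–(C3). Suppose that $\mathcal B\not\subseteq T$ and that $T\cup S_0$ is $\eta$-complete. Then*

$$SSR_K(Y|\mathbf Z_S;\mathbf Z_T)\ge w(T\cup S)-w(T)\ge\alpha\gamma_\eta$$

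*for $S=S_0$ or for $S=\{j\}$ with some $j\in\mathcal B\setminus T$.*

**Proposition 2.** *Assume (C1) and (C3). If at most $k$ eigenvalues of $C_T$ are smaller than $\eta_0\in(0,1]$, then there is $S_0\subseteq\mathcal B\setminus T$ with $|S_0|\le k$ such that $T\cup S_0$ is $\eta$-complete, where*

$$\eta=\eta_0(\lambda/b_0)^k/(3k+3).\tag{4}$$

Completeness is preserved when a set is enlarged, so false selections do not weaken Proposition 1. When $r\ge s-1$, the two propositions give a uniform one-step gain over all insufficient sets that contain the controls. On those sets, the assumption of Huang, Deb and Sen (2022, Theorem 5.1(a)) therefore holds for every response.

### 2.3. Utility measures and deviation bounds

Let $(Y',\mathbf Z')$ be an independent copy of $(Y,\mathbf Z)$. Put $V=\Sigma_T^{-1/2}\mathbf Z_T$ and $V'=\Sigma_T^{-1/2}\mathbf Z'_T$, and let

$$M_T=(4/3)^{|T|/2}\exp\{(4V^\top V'-|V|^2-|V'|^2)/6\}$$

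be the Mehler kernel. For $T\subseteq J$ and $j\notin J$, let $e_{j|J}$ be the residual of the linear regression of $Z_j$ on $\mathbf Z_J$, scaled to unit variance. The procedure uses a joint utility and a linear utility:

$$w(T)=E\{K(Y,Y')M_T\},\qquad w^L(j|J;T)=E\{K(Y,Y')M_T\,e_{j|J}\,e'_{j|J}\}.\tag{5}$$

The first formula agrees with the earlier definition of $w$; see Appendix A.1. The joint utility detects dependence, possibly through unimportant variables. The linear utility traces that dependence to an important variable.

To estimate (5), use the first third of $n$ independent observations to estimate the required entries of $\Sigma$. Form disjoint pairs from the remaining observations and divide the pairs into $\ell$ blocks of equal size. Average the plug-in integrand within each block and take the median (see Lugosi and Mendelson, 2019). The estimate is set to zero if a required matrix is singular. For a bounded number of variables, this takes $O(n)$ arithmetic operations and kernel evaluations.

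**Theorem 2.** *Assume (C1)–(C2) and fix $m$. There is a constant $a=a(m,\lambda)$ such that, for $1\le\ell\le n/a$, every utility in (5) involving at most $m$ variables satisfies*

$$P\big(|\widehat w-w|>\sqrt{a\ell/n}\,\big)\le ae^{-\ell/8}.$$

### 2.4. The screening procedure

The procedure takes as input a family $\mathcal S$ of subsets of $[q]$, called *probes*.

(C4) Every probe has at most $m_0$ elements, where $m_0\ge1$ is a constant, and at least one probe is $\eta$-complete.

The complete probe need not be known. Starting from $T=\emptyset$, repeat the following round $b_0$ times.

1. Among all probes and all singletons, choose $S$ to maximize $\widehat w(T\cup S)$. Put $T'=T\cup S$.
2. Start from $J=T'$. For $\lceil2/\alpha\rceil$ steps, or until $J=[q]$, add to $J$ an index $j\notin J$ that maximizes $\widehat w^L(j|J;T')$. Then set $T=J$.

Denote the final set by $\widehat{\mathcal B}$. Its size is at most $b_0(m_0+\lceil2/\alpha\rceil)$. Rank its elements by $\widehat w_j=\widehat w(\widehat{\mathcal B})-\widehat w(\widehat{\mathcal B}\setminus\{j\})$. The total cost is $O\{n(|\mathcal S|+q)\}$.

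**Theorem 3 (Sure Screening and Rank Consistency).** *Assume (C1)–(C4). There are constants $a_1,a_2$, depending only on $(b_0,m_0,\lambda)$, with the following property. If $\beta\in(0,1/2)$, $\ell=\lceil a_1\log(q/\beta)\rceil$ and*

$$n\ge a_2\,\gamma_\eta^{-2}\log(q/\beta),$$

*then, with probability at least $1-\beta$,*

$$\mathcal B\subseteq\widehat{\mathcal B}\qquad\text{and}\qquad\min_{j\in\mathcal B}\widehat w_j>\max_{j\in\widehat{\mathcal B}\setminus\mathcal B}\widehat w_j.$$

In particular, a signal $\gamma_\eta\ge cn^{-\kappa}$ with $\kappa<1/2$ allows $\log q=o(n^{1-2\kappa})$. The role of the controls is to reduce the number of probes needed for (C4).

**Corollary 1.** *Assume (C1)–(C3), fix $k\ge0$, and define $\eta$ by (4).*

1. *Let $p_0$ be bounded, let $k\ge s-r$, and let $\eta_0\in(0,1]$ be a lower bound for the nonzero eigenvalues of $C_{\mathcal W}$. The probes $\mathcal W\cup S$, with $S\subseteq[p]$ and $|S|\le k$, satisfy (C4). The cost is $O(np^{\max(1,k)})$.*
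2. *Let $p_0$ be arbitrary and $\mathcal I\subseteq[q]$. Suppose that at most $k$ eigenvalues of $\bar C=|\mathcal I|^{-1}\sum_{i\in\mathcal I}C_{\{i\}}$ are smaller than $2\eta_0$, for a constant $\eta_0\in(0,1]$. Draw $\lceil\log_2(1/\beta)\rceil$ independent sets $R$, each formed by $\lceil2/\eta_0^2\rceil$ independent uniform draws from $\mathcal I$. With probability at least $1-\beta$, the probes $R\cup S$, with $S\subseteq[q]$ and $|S|\le k$, satisfy (C4). The cost is $O\{nq^{\max(1,k)}\log(1/\beta)\}$.*

In the second statement, the choice $\mathcal I=\mathcal W$ handles high-dimensional controls. The choice $\mathcal I=[p]$ uses randomly chosen predictors as controls.

### 2.5. Lower bounds

We use the statistical query model of Kearns (1998), extended to cover U-statistics. A *query of order $t$* is a function $\psi$ of $t$ independent observations such that $|\psi|\le\bar\psi(\mathbf Z_1,\dots,\mathbf Z_t)$ for some $\bar\psi$ with $E\bar\psi^2\le1$. A valid reply is any number within $\tau$ of $E\psi$. The tolerance $\tau$ plays the role of $n^{-1/2}$. A procedure may know $\Sigma$, randomize, and choose its queries adaptively. By (8) below, the procedure of Section 2.4 can be run with $O(|\mathcal S|+q)$ queries of order two and tolerance a constant multiple of $\gamma_\eta$.

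In this subsection $Y\in\{-1,1\}$, $K(y,y')=yy'$, and $r$ is a free integer parameter. The number of controls is unrestricted.

**Theorem 4.** *Assume (C1), and fix $0\le r<s$ and $\Lambda\ge1$. Let $\mathcal J\subseteq[p]$ have $N\ge s$ elements and satisfy $\lambda_{r+1}(\Sigma_{\mathcal J})\le\Lambda$.*

1. *For each $s$-subset $A$ of $\mathcal J$, there is a response with $\mathcal B=A$ and $\gamma_\eta\ge c(s,\lambda,\Lambda,\eta)>0$ for all $\eta$, such that the following holds. For every procedure that makes $Q$ queries of order $t$ and returns a set $\widehat A$ of size at most $d_0$, there are valid replies under which*
$$\frac{E|\widehat A\cap A|}{s}\le\frac{d_0}{N}+\frac{2^{s+t}Q}{\tau^2}\Big(\frac sN\Big)^{s-r},$$
*where $A$ is uniformly distributed.*
2. *Every design with $p\ge s\lceil\lambda_{r+1}(\Sigma_{[p]})\rceil$ contains such a set $\mathcal J$ with $\Lambda=4$ and $N\ge p/\lceil\lambda_{r+1}(\Sigma_{[p]})\rceil$.*

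Thus, whenever $\lambda_{r+1}(\Sigma_{[p]})=o(p)$, sure screening to a bounded model size requires $Q/\tau^2$ to be at least of order $\{p/\lambda_{r+1}(\Sigma_{[p]})\}^{s-r}$. For approximate factor models this matches Corollary 1.

**Corollary 2 (Exact Exponent).** *Assume (C1) with $p_0=0$. Fix $0\le r<s$, $t\ge2$, $\theta\in(0,1]$ and $\Lambda\ge1$, and suppose that*

$$\lambda_r(\Sigma)\ge\theta p,\qquad\lambda_{r+1}(\Sigma)\le\Lambda.$$

*Fix $0<\theta_0\le\theta^{r+1}/6$, and call an $s$-set $A$ loaded if $\lambda_r\{p^{-1}(\Sigma^2)_A\}\ge\theta_0$. Conditions on $\lambda_r$ are void when $r=0$. At least a fraction $\theta^r/2$ of all $s$-sets are loaded.*

*Choose $\eta$, $\gamma_0$ and $\tau$ in turn as sufficiently small positive constants. Over the responses with a loaded active set and $\gamma_\eta\ge\gamma_0$, the least number of queries that achieves sure screening with probability $2/3$ and model size $o(p)$ is of exact order $p^{s-r}$.*

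By (3), a tolerance that is exponentially small in the mean degree suffices for our procedure. The last result shows that, in any design, such accuracy is needed to improve on the exponent $s$.

**Theorem 5.** *Assume (C1). For each $s$-subset $A$ of $[p]$, let $E(Y\mid\mathbf Z)=\frac12\prod_{j\in A}\sin(\omega X_j)$. Suppose that $t2^{s+t}e^{-\lambda\omega^2/2}\le\tau\le1$. Then $\delta_j\ge4^{-s-1}$ and $D_j\le s^24^s\omega^2$ for $j\in A$. Moreover, in the sense of Theorem 4,*

$$\frac{E|\widehat A\cap A|}{s}\le\frac{d_0}{p}+\frac{2^{s+t+2}Q}{\tau^2}\Big(\frac sp\Big)^{s}.$$

## 3. Examples

The following examples are analytical; no simulations are reported.

**Example 1 (Compound symmetry).** In Model 1 of Ke (2023), all correlations equal $1/2$, except that $X_5$ is independent of the other variables. The response is $Y=0.8(X_1+X_2+X_3-1.5X_4+X_5)+\epsilon$. For a single irrelevant control $W_1$,

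$$\operatorname{Cov}(X_4,Y\mid X_5)=0,\qquad\operatorname{Cov}(X_4,Y\mid X_5,W_1)=-0.3.$$

One irrelevant control therefore moves $X_4$ into $\mathcal A_1$. However, $r=1$ no matter how many are added.

When all correlations equal $1/2$, the predictor covariance has eigenvalues $(p+1)/2$ and $1/2$, and every set is loaded. Hence every response with $s=2$ can be screened in linear time, and the exact exponent is $s-1$ for all $s\ge2$. For instance,

$$Y=\operatorname{sign}\{(X_1-X_2)(X_1-X_3)(X_2-X_3)\}$$

is independent of $(X_j,\mathbf W)$ for every $j$, because exchanging two active predictors other than $X_j$ reverses its sign. Here $\mathcal A_1$ is empty.

**Example 2 (Several factors).** Let $\mathbf X=BF+U$ and $\mathbf W=B_0F+U_0$, where $F\sim N_{s-1}(\mathbf 0,I)$, $U$ and $U_0$ are independent Gaussian vectors. Suppose that the $s-1$ controls are irrelevant, $B_0$ is invertible, and the rows of $B$ indexed by $\mathcal A$ span $\mathbb R^{s-1}$. Then $r=s-1$. Every fixed response, including a noisy version of $\prod_{j\in\mathcal A}\operatorname{sign}(X_j)$, is screened in $O(p\log p)$ operations.

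**Example 3 (Autoregression).** Take $2p+1$ variables with correlations $2^{-|i-j|}$. Let the even coordinates be predictors and the odd coordinates irrelevant controls, an arrangement similar to Example 2 of Ke (2023). The eigenvalues of $\Sigma$ lie in $[1/3,3]$. Given $\mathbf W$, the predictors are independent with means $0.4(W_j+W_{j+1})$. The coefficient vectors of any $s$ of these means are linearly independent and have one of finitely many Gram matrices. Hence $\mathcal W$ is $\eta$-complete, with $\eta$ depending only on $s$.

Consider the responses of Theorem 4 with parameter $r=0$ and $\mathcal J=[p]$. By Proposition 1, $SSR_K(Y|X_j;\mathbf W)$ exceeds a positive constant for some $j\in\mathcal A$, and it is zero for every $j\notin\mathcal A$. Nevertheless, screening requires of order $\tau^2p^s$ queries. With high-dimensional controls, even a constant gap in the conditional utility does not make fast screening possible. This is why the second part of Corollary 1 uses $\bar C$ rather than $C_{\mathcal W}$.

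## 4. Discussion

Irrelevant controls add nothing to the regression, but they can remove most of the cost of finding its arguments. Their value is governed by a rank. Thousands of proxies for one factor save a single power of $p$, whereas $s-1$ controls in general position reduce the cost to linear. Pervasive correlation, usually regarded as an obstacle to screening, makes the worst-case model-free problem easier.

The results have several limitations. The design is Gaussian, the number of important variables is bounded, and the constants may be large. The user must supply a bound $k$ on the missing rank. The lower bounds apply to query procedures and do not exclude savings from other techniques, such as fast matrix multiplication. Finally, when some eigenvalues diverge more slowly than $p$, Theorems 3 and 4 still apply, but we have not shown that they match.

## Appendix A: Main proofs

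We repeatedly use the fact that $0\preceq R_1\preceq R_1'$ and $0\preceq R_2\preceq R_2'$ imply $R_1\otimes R_2\preceq R_1'\otimes R_2'$. Also, since $f_d$ is symmetric, $[R_1\otimes\cdots\otimes R_d]_d$ does not depend on the order of the factors.

### A.1. Preliminaries

Let $V=\Sigma_T^{-1/2}\mathbf Z_T$ and $G=\operatorname{Cov}(V,\xi)$, so that $G^\top G=C_T$. We have

$$E(e^{u^\top V-|u|^2/2}\mid\xi)=e^{u^\top G\xi-|G^\top u|^2/2}.$$

By (1), $E\{H_d(V)\mid\xi\}=G^{\otimes d}H_d(\xi)$. Therefore $\|E\{\phi(Y)\otimes H_d(V)\}\|^2=[C_T^{\otimes d}]_d$, and Parseval's identity gives (2). Mehler's formula (see Janson, 1997) states that

$$M_T=\sum_{d\ge0}2^{-d}\langle H_d(V),H_d(V')\rangle\quad\text{in }L^2.$$

This proves the first formula in (5).

For $e=e_{j|J}$, the vector $(e,V)$ is standard Gaussian. Put $v=\operatorname{Cov}(\xi,e)$, so that $vv^\top=C_{J\cup\{j\}}-C_J$. Apply the same generating function identity to $(e,V)$ and extract the terms linear in the first argument. This gives

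$$E\{eH_{d-1}(V)\mid\xi\}=\sqrt d\,(v^\top\otimes G^{\otimes(d-1)})H_d(\xi).$$

Consequently,

$$w^L(j|J;T)=\Phi_T(C_{J\cup\{j\}}-C_J),\qquad\Phi_T(R):=\sum_{d\ge1}d\,2^{1-d}[R\otimes C_T^{\otimes(d-1)}]_d.\tag{6}$$

The functional $\Phi_T$ is finite, linear and monotone in $R$. Also, telescoping $I-\Pi_j^{\otimes d}$ gives

$$[(I-\Pi_j)\otimes I^{\otimes(d-1)}]_d\ge\delta_{j,d}/d\ge2^{1-d}\delta_{j,d}.\tag{7}$$

**Lemma 1.** *If $U=\mathcal B\setminus J$ is nonempty and $\Pi=C_{J\cap\mathcal B}$, then*

$$\frac1{|U|}\sum_{j\in U}(C_{J\cup\{j\}}-C_J)\succeq\alpha(I-\Pi).$$

*Proof.* The matrix $\Psi=\operatorname{Cov}(\mathbf Z_U\mid\mathbf Z_J)$ satisfies $\Psi\succeq\lambda I$ and $\Psi_{jj}\le1$. For $u\in\mathbb R^b$, write $u^\top\xi=v^\top\mathbf Z_U+v_0^\top\mathbf Z_{J\cap\mathcal B}$. Then

$$\sum_{j\in U}u^\top(C_{J\cup\{j\}}-C_J)u=\sum_{j\in U}(\Psi v)_j^2/\Psi_{jj}\ge\lambda^2|v|^2.$$

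On the other hand, $u^\top(I-\Pi)u=\operatorname{Var}(u^\top\xi\mid\mathbf Z_{J\cap\mathcal B})\le|U||v|^2$. The claim follows because $|U|\le b_0$. □

### A.2. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The first inequality follows term by term from (2). For the second, put $C=C_T$, $C'=C_{T\cup S_0}$ and $\Pi=C_{T\cap\mathcal B}$. Fix $d\ge1$ and define $\Gamma_S=C_{T\cup S}^{\otimes d}-C^{\otimes d}$. Let $\bar\Gamma$ be the average of $\Gamma_{\{j\}}$ over $j\in\mathcal B\setminus T$.

Since $\Gamma_{\{j\}}\succeq(C_{T\cup\{j\}}-C)\otimes C^{\otimes(d-1)}$, Lemma 1 gives

$$\bar\Gamma\succeq\alpha\,(I-\Pi)\otimes C^{\otimes(d-1)}.$$

Since $C'\succeq C$ and $C'\succeq\eta(I-\Pi)$,

$$\Gamma_{S_0}\succeq C'\otimes\big(C'^{\otimes(d-1)}-C^{\otimes(d-1)}\big)\succeq\eta\,(I-\Pi)\otimes\big(C'^{\otimes(d-1)}-C^{\otimes(d-1)}\big).$$

In a weighted sum of these two bounds, the terms involving $C$ cancel:

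$$\alpha^{-1}\bar\Gamma+\eta^{-1}\Gamma_{S_0}\succeq(I-\Pi)\otimes C'^{\otimes(d-1)}\succeq\eta^{d-1}(I-\Pi)\otimes I^{\otimes(d-1)}.$$

Fix $j\in\mathcal B\setminus T$, so that $\Pi\preceq\Pi_j$. Apply $2^{-d}[\cdot]_d$, sum over $d$ and use (7). If $\Delta$ is the largest value of $w(T\cup S)-w(T)$ among the sets in the statement, we obtain

$$(\alpha^{-1}+\eta^{-1})\Delta\ge\frac2\eta\sum_{d\ge1}(\eta/4)^d\delta_{j,d}\ge\frac{2\gamma_\eta}{\eta}.$$

Finally, $\alpha^{-1}+\eta^{-1}\le2/(\alpha\eta)$. □

We will use the following consequence of the arithmetic–geometric mean inequality. A positive semidefinite matrix of order $m$ and trace at most $m$ has smallest eigenvalue at least one third of its determinant.

*Proof of Proposition 2.* We may assume $k\le b$. Let $\mathcal E$ be the span of the leading $b-k$ eigenvectors of $C_T$. The unit vectors $v_j=\operatorname{Cov}(\xi,Z_j)$, $j\in\mathcal B$, satisfy $C_{\{j\}}=v_jv_j^\top$ and $\sum_jv_jv_j^\top=\Sigma_{\mathcal B}\succeq\lambda I$. Hence every proper subspace is at squared distance at least $\lambda/b$ from some $v_j$.

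Choose $k$ such vectors successively, each relative to the span of $\mathcal E$ and the previous choices. Let $S$ be the set of their indices. Let $G$ have as columns these vectors and an orthonormal basis of $\mathcal E$. Then $\operatorname{tr}(GG^\top)=b$ and $\det(GG^\top)\ge(\lambda/b)^k$. Therefore

$$C_{T\cup S}\succeq\frac1{k+1}\Big(C_T+\sum_{j\in S}C_{\{j\}}\Big)\succeq\frac{\eta_0}{k+1}GG^\top\succeq\eta I.$$

Take $S_0=S\setminus T$. □

### A.3. Proof of Theorem 1

The next construction adapts the invisible functions of tomography (Smith, Solmon and Wagner, 1977).

**Lemma 2.** *For unit vectors $u_1,\dots,u_m\in\mathbb R^b$, let*

$$g(x)=c\,e^{|x|^2/2}\,\partial_{u_1}\cdots\partial_{u_m}e^{-|x|^2}.$$

*Then $g$ is a nonzero polynomial times $e^{-|x|^2/2}$, and $|g|\le1/2$ for a suitable $c=c(b,m)>0$. If $\xi\sim N_b(\mathbf 0,I)$ and $V$ are jointly Gaussian, and $\operatorname{Cov}(u_i^\top\xi,V)=0$ for some $i$, then $E\{g(\xi)\mid V\}=0$.*

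*Proof.* The polynomial has leading term $c\prod_i(-2u_i^\top x)$, and its coefficients are bounded uniformly in the $u_i$. The function $g(x)e^{-|x|^2/2}$ is a derivative in direction $u_i$ of a rapidly decreasing function. It therefore integrates to zero along every line in that direction. Since $u_i^\top\xi$ is independent of $(V,\xi-u_iu_i^\top\xi)$, the conditional mean vanishes. □

*Proof of Theorem 1.* Take $K$ to be a Gaussian kernel and $b_0=b$. The matrix $C_{\mathcal W}$ has exactly $s-r$ zero eigenvalues. By Proposition 2, there is $S_0\subseteq\mathcal A$ with $|S_0|\le s-r$ such that $\mathcal W\cup S_0$ is $\eta$-complete for some $\eta>0$. Apply Proposition 1 to $T\cup\mathcal W$ and $S_0\setminus T$. Since $\gamma_\eta>0$, the first statement follows.

For each $S\subseteq[p]$ with $|S|<s-r$, the rank of $C_{\mathcal W\cup S}$ is smaller than $b$. Choose a unit vector $u_S$ in its null space. Apply Lemma 2 to this finite family, and let $Y^*\in\{-1,1\}$ have conditional mean $g(\xi)$ given $\mathbf Z$. Then $E(Y^*\mid\mathbf X_S,\mathbf W)=0$, which is the required independence. A nonzero continuous function that vanishes at infinity depends on all its coordinates. Thus $Y^*$ has the same set $\mathcal B$. □

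### A.4. Proof of Theorem 2

*Proof.* Let $U$ index the variables involved. Let $\psi_{\widetilde\Sigma}$ be the integrand in (5) computed with a symmetric matrix $\widetilde\Sigma$ in place of $\Sigma_U$. Constants denoted by $c$ depend only on $(m,\lambda)$.

On the convex set $\|\widetilde\Sigma-\Sigma_U\|_{\max}\le\lambda/(6m)$, we have $\widetilde\Sigma\succeq\frac56\Sigma_U$. The exponent in the Mehler kernel is then at most

$$\big(\mathbf Z_T^\top\widetilde\Sigma_T^{-1}\mathbf Z_T+\mathbf Z_T'^{\top}\widetilde\Sigma_T^{-1}\mathbf Z'_T\big)/6\le(|V|^2+|V'|^2)/5.$$

The coefficients of $e_{j|J}$ and their derivatives in $\widetilde\Sigma$ are bounded on this set. Hence $\psi_{\widetilde\Sigma}$ and its first derivatives in $\widetilde\Sigma$ are bounded in absolute value by

$$c\,(1+|\mathbf Z_U|^2+|\mathbf Z'_U|^2)^2\exp\{(|V|^2+|V'|^2)/5\}.$$

This envelope has bounded second moment because $2/5<1/2$. It follows that

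$$E\psi_{\widetilde\Sigma}^2\le c,\qquad|E\psi_{\widetilde\Sigma}-E\psi_{\Sigma_U}|\le c\,\|\widetilde\Sigma-\Sigma_U\|_{\max}.\tag{8}$$

By Bernstein's inequality, $\|\widehat\Sigma_U-\Sigma_U\|_{\max}\le c\sqrt{\ell/n}$ except with probability $2m^2e^{-\ell}$. For large $a$, this places $\widehat\Sigma_U$ in the convex set above. Condition on such a first subsample. By (8) and Chebyshev's inequality, each block average is within $c\sqrt{\ell/n}$ of the utility with probability at least $3/4$. The blocks are independent, so Hoeffding's inequality bounds the failure probability of the median by $e^{-\ell/8}$. □

### A.5. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Put $m=b_0(m_0+\lceil2/\alpha\rceil)$, $\gamma=\gamma_\eta$ and $\epsilon=\alpha^2\gamma/5$. At most $2(q+1)^{2m+1}$ utilities involve $m$ or fewer variables. By Theorem 2, for suitable $a_1,a_2$, all are estimated within $\epsilon$ with probability at least $1-\beta$. We work on this event.

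We show that each round adds a new element of $\mathcal B$ as long as $\mathcal B\not\subseteq T$. Suppose that a round fails to do so. Then $\Pi=C_{T\cap\mathcal B}$ equals $C_{J\cap\mathcal B}$ throughout the round. By Proposition 1 and (C4),

$$w(T')-w(T)\ge\alpha\gamma-2\epsilon\ge\alpha\gamma/2.$$

We have $0\preceq C_{T'}-C_T\preceq I-\Pi$. Telescoping therefore gives

$$[C_{T'}^{\otimes d}-C_T^{\otimes d}]_d\le d\,[(I-\Pi)\otimes C_{T'}^{\otimes(d-1)}]_d.$$

Summing with weights $2^{1-d}$ yields

$$\nu:=\Phi_{T'}(I-\Pi)\ge2\{w(T')-w(T)\}\ge\alpha\gamma.$$

We now use the counting argument familiar from linear forward regression (Wang, 2009). By (6) and Lemma 1, at every step of the second stage some candidate has linear utility at least $\alpha\nu$. The chosen candidate has utility at least $\alpha\nu-2\epsilon\ge3\alpha\nu/5$. The $\lceil2/\alpha\rceil$ chosen utilities thus sum to at least $6\nu/5$. By (6), however, their sum is

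$$\Phi_{T'}(C_J-C_{T'})\le\Phi_{T'}(I-\Pi)=\nu,$$

where $J$ is the final set of the round. This is a contradiction. After $b_0$ rounds, therefore, $\mathcal B\subseteq\widehat{\mathcal B}$.

For $j\in\widehat{\mathcal B}$, put $J=\widehat{\mathcal B}\setminus\{j\}$. If $j\notin\mathcal B$, then $C_J=I$ and $w(\widehat{\mathcal B})-w(J)=0$. If $j\in\mathcal B$, Lemma 1 gives $I-C_J\succeq\alpha(I-\Pi_j)$. By (7),

$$w(\widehat{\mathcal B})-w(J)\ge\sum_{d\ge1}2^{-d}[(I-C_J)\otimes I^{\otimes(d-1)}]_d\ge\alpha\gamma>4\epsilon.$$

Each $\widehat w_j$ has error at most $2\epsilon$, which proves rank consistency. □

*Proof of Corollary 1.* The first statement is Proposition 2 with $T=\mathcal W$.

For the second, let $\widetilde C$ be the average of $C_{\{i\}}$ over the draws that form $R$. Then $C_R\succeq\widetilde C$. Each $C_{\{i\}}$ has Frobenius norm at most one, so $E\|\widetilde C-\bar C\|_F^2\le\eta_0^2/2$. By the inequalities of Markov and Weyl, with probability at least $1/2$ the matrix $C_R$ has at most $k$ eigenvalues below $\eta_0$. With probability at least $1-\beta$, this occurs for one of the sets $R$. Apply Proposition 2 to that set. □

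## Appendix B: Proofs of the lower bounds

### B.1. An orthogonality bound

The following is a version of the argument of Blum et al. (1994).

**Lemma 3.** *Let $g_A$, indexed by the $s$-subsets of an $N$-set, be random variables on the same space as $\mathbf Z$, and let $1\le k\le s$. Suppose that $|g_A|\le1$ and that $Eg_Ag_{A'}=0$ whenever $|A\cap A'|<k$. Let $E_A$ and $E_0$ refer to a binary response with conditional mean $g_A$ and $0$, respectively. For every query $\psi$ of order $t$, the fraction of sets with $|E_A\psi-E_0\psi|>\tau$ is at most $2^{s+t}\tau^{-2}(s/N)^k$.*

*Proof.* The likelihood ratio of $t$ observations is $L_A=\prod_{i\le t}(1+Y_ig_{A,i})$. We have

$$E_0(L_A-1)(L_{A'}-1)=(1+Eg_Ag_{A'})^t-1.$$

The entries of this Gram matrix are at most $2^t$ in absolute value. In each row, the fraction of nonzero entries is at most $\binom sk(s/N)^k$. Its operator norm is therefore at most $2^{s+t}(s/N)^k\binom Ns$. Since $E_0\psi^2\le1$, this norm bounds $\sum_A(E_A\psi-E_0\psi)^2$. Markov's inequality completes the proof. □

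Suppose that every query deviates from its null mean by more than $\tau$ for at most a fraction $\pi$ of the sets. Reply with $E_0\psi$ whenever this is valid, and with the true mean otherwise. Fix the random seed of the procedure and consider the run in which every reply is $E_0\psi$. All but a fraction $Q\pi$ of the sets produce this run, and its output does not depend on $A$. Hence

$$E|\widehat A\cap A|/s\le d_0/N+Q\pi.\tag{9}$$

### B.2. Proof of Theorem 4

*Proof.* Let $BB^\top$ be the part of the spectral decomposition of $\Sigma_{\mathcal J}$ that belongs to its $r$ largest eigenvalues. Then $\Sigma^+:=BB^\top+\Lambda I\succeq\Sigma_{\mathcal J}$. Put

$$\mathbf X^+=\mathbf X_{\mathcal J}+\zeta,\qquad\zeta\sim N(\mathbf 0,\Sigma^+-\Sigma_{\mathcal J}),$$

with $\zeta$ independent of $\mathbf Z$. On an enlarged space there is an $r$-dimensional vector $F$, jointly Gaussian with $\mathbf X^+$, given which the coordinates of $\mathbf X^+$ are independent.

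Let $k=s-r$ and $\xi_A^+=(\Sigma_A^+)^{-1/2}\mathbf X_A^+$. For each $S\subset A$ of size $k-1$, the vector $(F,\mathbf X_S^+)$ has dimension $s-1$. There is therefore a unit vector $u_S$ such that $u_S^\top\xi_A^+$ is uncorrelated with it. Apply Lemma 2 to these $\binom s{k-1}$ vectors, and put $g_A=g(\xi_A^+)$. Then

$$E(g_A\mid F,\mathbf X_S^+)=0\qquad\text{for all }S\subset A\text{ with }|S|<k.$$

If $|A\cap A'|<k$, then $g_A$ and $g_{A'}$ are independent and centered given $(F,\mathbf X^+_{A\cap A'})$. Thus $Eg_Ag_{A'}=0$. Give $Y$ the conditional mean $g_A$. Lemma 3 and (9) yield the stated inequality.

It remains to check the signal. Because $\zeta$ is independent of $\mathbf Z$,

$$E(Y\mid\mathbf Z)=h_A(\mathbf X_A),\qquad h_A(x)=E\,g\{(\Sigma_A^+)^{-1/2}(x+\zeta_A)\}.$$

The function $h_A$ is continuous and vanishes at infinity. It is nonzero, since Gaussian convolution multiplies the Fourier transform by a nowhere vanishing function. Hence $\mathcal B=A$ and $\gamma_\eta>0$.

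The parameters $(\Sigma_A,\Sigma_A^+,(u_S)_S)$ belong to the compact set

$$\lambda I\preceq\Sigma_A\preceq\Sigma_A^+\preceq(s+\Lambda)I,\qquad|u_S|=1,$$

and the preceding argument gives $\gamma_\eta>0$ at every point of this set. By bounded convergence, $h_A(\Sigma_A^{1/2}\,\cdot)$ depends continuously on the parameters in the standard Gaussian $L^2$ space. The projections $\Pi_j$ are also continuous in $\Sigma_A$. Thus $\gamma_\eta$ is continuous, and its minimum is a positive constant $c(s,\lambda,\Lambda,\eta)$.

For the second statement we use Corollary 1.5 of Marcus, Spielman and Srivastava (2015). It states that if $\sum_iv_iv_i^\top=I$ and $|v_i|^2\le\rho$, then for every positive integer $m$ the vectors can be partitioned into $m$ classes, each satisfying $\|\sum v_iv_i^\top\|\le(m^{-1/2}+\rho^{1/2})^2$.

Let $\Psi$ be $\Sigma_{[p]}$ with its leading $r$ spectral components removed, and let $m=\lceil\lambda_{r+1}(\Sigma_{[p]})\rceil$. The columns $v_j$ of $(\Psi/m)^{1/2}$ satisfy $|v_j|^2\le1/m$ and $\sum_jv_jv_j^\top\preceq I$. Add vectors of squared length at most $1/m$ to make the sum equal to $I$, and apply the cited result. Some class contains a set $\mathcal J$ of at least $p/m$ original indices. Their Gram matrix $\Psi_{\mathcal J}/m$ has norm at most $4/m$. Since $\Sigma_{\mathcal J}-\Psi_{\mathcal J}$ has rank at most $r$, we obtain $\lambda_{r+1}(\Sigma_{\mathcal J})\le4$. □

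### B.3. Proof of Corollary 2

*Proof.* For the count of loaded sets, assume $r\ge1$. Let $B\in\mathbb R^{p\times r}$ be as in B.2 with $\mathcal J=[p]$. Its rows have length at most one, and $\det(B^\top B)\ge(\theta p)^r$. Let $B_R$ consist of $r$ distinct rows chosen uniformly at random. The Cauchy–Binet formula gives $E\det(B_R)^2\ge\theta^r$, and Hadamard's inequality gives $\det(B_R)^2\le1$.

With probability at least $\theta^r/2$, therefore, $\det(B_R)^2\ge\theta^r/2$ and hence $\lambda_r(B_RB_R^\top)\ge\theta^r/6$. Since $\Sigma^2/p\succeq\theta BB^\top$, every $s$-set containing such an $R$ is loaded. Drawing $R$ uniformly within a uniform $s$-set proves the count.

For a loaded set $A$ and $\mathcal I=[p]$,

$$\bar C=\Sigma_A^{-1/2}\,p^{-1}(\Sigma^2)_A\,\Sigma_A^{-1/2}$$

has at least $r$ eigenvalues of size $\theta_0/s$ or more. The second part of Corollary 1, with $k=s-r$, $\eta_0=\theta_0/(2s)$ and $\beta=1/3$, gives $O(p^{s-r})$ probes. For a small constant $\tau$, (8) provides the accuracy used in the proof of Theorem 3. This proves the upper bound.

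Conversely, apply Theorem 4 with $\mathcal J=[p]$. For small $\gamma_0$, its responses belong to the class whenever $A$ is loaded. A successful procedure therefore has $E|\widehat A\cap A|/s\ge\theta^r/3$. Since $d_0=o(p)$, the number $Q$ is at least a constant multiple of $\tau^2p^{s-r}$. □

### B.4. Proof of Theorem 5

*Proof.* Write $\mathbf Z=\mathbf Z^0+\sqrt\lambda\,U$, where $U$ is standard Gaussian and independent of $\mathbf Z^0$. Put $\epsilon=e^{-\lambda\omega^2/2}\le2^{-s-1}$, and define

$$h_A=\tfrac12\prod_{j\in A}\sin(\omega X_j),\qquad g_A=\tfrac12\prod_{j\in A}\{\sin(\omega X_j)-\epsilon\sin(\omega X_j^0)\}.$$

Given $\mathbf Z^0$, the factors in $g_A$ are independent and centered. Thus $Eg_Ag_{A'}=0$ for $A\ne A'$. Moreover, $|g_A-h_A|\le2^{s-1}\epsilon$, so that $|g_A|\le1$.

The likelihood ratios of $t$ observations under $g_A$ and $h_A$ differ by at most $t2^{t-1}2^{s-1}\epsilon\le\tau/2$. The two expectations of any query then differ by at most $\tau/2$. Apply Lemma 3 with $k=s$ and tolerance $\tau/2$, and then apply (9). This gives the query bound.

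For the signal, direct calculation gives

$$\operatorname{Var}\{\sin(\omega X_j)\mid\mathbf Z^0\}=\tfrac12(1-\epsilon^2)\{1+\epsilon^2\cos(2\omega X_j^0)\}\ge\tfrac14.$$

Hence $\delta_j\ge E\operatorname{Var}(h_A\mid\mathbf Z^0,\mathbf X_{A\setminus\{j\}})\ge4^{-s-1}$. The squared Lipschitz constant of $h_A$ is at most $s\omega^2/4$, so the bound following (3) gives $D_j\le s^24^s\omega^2$. □
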